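# Every compact linear inverse problem has an optimal regularization norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal rates for Tikhonov regularization under Gaussian noise are known when the norm, the forward operator and the smoothness class share an eigenbasis or are tied by link conditions. We remove these assumptions. For every compact linear operator and every bounded class of solutions, we construct one Hilbert norm that works at all noise levels $\sigma$. With the hyper-parameter $\lambda=\sigma^2$, its worst-case root mean square error is within a factor $41$ of that of the best linear estimator. On ellipsoids, such as Sobolev balls, it is minimax among all estimators up to an absolute constant, and the associated fixed Gaussian prior has a posterior that contracts at the minimax rate. The proof shows that Tikhonov regularization is universal among linear methods: one norm reproduces the convergence orders of any given linear method, above any fixed positive order and without saturation. Two examples delimit the results. In the first, all Sobolev norms and all spectral norms lose a power of $\sigma$. In the second, no Hilbert norm is optimal for two smoothness levels at once.

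**Keywords:** ill-posed inverse problem, Tikhonov regularization, small noise, minimax rate, Gaussian prior, non-commuting operators

## 1 Introduction

Let $L:\mathbb X\to\mathbb Y$ be a compact linear operator between real separable Hilbert spaces. We want to recover $\phi\in\mathbb X$ from

$$y=L\phi+\sigma\dot W,\tag{1.1}$$

where $\dot W$ is white noise on $\mathbb Y$. Tikhonov regularization returns

$$\widehat\phi_\lambda=\operatorname*{arg\,min}_{\phi}\ \|L\phi\|^2-2\langle y,L\phi\rangle+\lambda\|\phi\|_*^2 .\tag{1.2}$$

It requires two choices, the hyper-parameter $\lambda$ and the norm $\|\cdot\|_*$.

Lang and Lu [18] proposed to compare norms by the rate of the error as $\sigma\to0$, with the norm fixed and $\lambda$ chosen by an oracle. They computed these rates for the norms generated by powers of the normal operator $\mathcal L=L^*L$, measuring smoothness in the eigenbasis of $\mathcal L$. They found that over-smoothing keeps the optimal rate but forces $\lambda$ to decay quickly. They left open the norms that are not diagonal in this basis.

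Behind this comparison lies a more basic question: *is there a best norm?* Prior knowledge usually takes the form $\phi\in\Theta$, where $\Theta$ is, say, a Sobolev ball unrelated to $L$. The optimal linear estimators at different noise levels then need not have any common structure. The estimators (1.2), on the other hand, form a rigid one-parameter family in which the maps $y\mapsto L\widehat\phi_\lambda$ are symmetric and commute. It is therefore unclear whether any fixed norm attains the optimal rate.

We prove that one always does. The paper makes three contributions.

- **An optimal norm exists** (Theorem 3.1). For every compact $L$ and bounded $\Theta$, one norm with $\lambda=\sigma^2$ attains the linear minimax error at all noise levels, up to an absolute constant. For ellipsoids, and more generally for unit balls of type 2, it is rate-optimal among all estimators, including those with non-Hilbert penalties. The same holds for the posterior of one fixed Gaussian prior.
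- **Tikhonov regularization is universal among linear methods** (Theorems 3.4 and 3.6). As a consequence, the over-smoothing principle of [18] extends to every compact operator and every Hilbert scale whose minimax rates have the usual polynomial or logarithmic form (Corollary 3.7).
- **The usual norms do not suffice, and over-smoothing has a limit** (Section 4). In general the optimal norm must be adapted jointly to $L$ and $\Theta$. Without a condition on the minimax rates, no norm need be optimal on two Sobolev balls.

**Notations.** We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Projections are orthogonal. Inequalities between self-adjoint operators are in the sense of quadratic forms.

**Related works.** *Rates for a fixed norm or prior* have been obtained under structural assumptions. These include source conditions or a common eigenbasis [2, 5, 17, 18, 27] and link conditions between $L$ and a Hilbert scale [1, 11, 19, 22]. Other results use a problem-specific modulus of continuity [16]. The theory of over-smoothing, which goes back to Natterer [22], also relies on link conditions [12, 21].

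Two settings have a general answer. For bounded deterministic noise and an ellipsoid, the norm of the ellipsoid is optimal [20]. Under white noise this fails, by Proposition 4.1. If $\phi$ is random with a known law, its covariance gives the best quadratic regularizer on average [3], but this gives no worst-case bound.

*At a single noise level*, admissible linear estimators in finite dimension are limits of generalized ridge estimators [25]. Linear estimators are nearly minimax on ellipsoids; see [9, 24] for diagonal problems and [13, 23] for general ones. In these results the whole penalty operator changes with $\sigma$. Projection estimators are known to match diagonal shrinkage and spectral filters up to constants [8, 9, 15]. Our construction needs a non-commutative analogue for nested subspaces. The subspaces must be chosen with care, since least squares on prescribed subspaces can diverge [26].

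To our knowledge, the existence of a rate-optimal fixed norm, or of a rate-optimal fixed Gaussian prior, was not known for a general operator, even when $\Theta$ is an ellipsoid.

## 2 Regularization norms and linear estimators

### 2.1 Ill-posed linear inverse problems

A *linear estimator* is $Hy$, where $H:\mathbb Y\to\mathbb X$ is Hilbert–Schmidt. Its mean square error is

$$e(H;\phi,\sigma)=\|\phi-HL\phi\|^2+\sigma^2\|H\|_2^2 .$$

We set $e=\infty$ if $H$ is not Hilbert–Schmidt. The operator $L$ need not be injective. The setting of [18] is the case $\mathbb X=L^2_\rho$ and $L=n^{-1/2}(L_1,\dots,L_n)$, with noise level $\sigma/\sqrt n$.

**Definition 2.1 (Regularization norm).** A bounded self-adjoint operator $C\ge0$ on $\mathbb X$ defines the norm $\|\phi\|_C=\|C^{-1/2}\phi\|$ on the range of $C^{1/2}$, where $C^{-1/2}$ is the pseudo-inverse. We refer to it as the norm $C$.

These are exactly the norms of Hilbert spaces continuously embedded in $\mathbb X$. The estimator (1.2) is $T_\lambda y$, where

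$$T_\lambda=CL^*(LCL^*+\lambda)^{-1}.\qquad\text{We also set}\quad V_\lambda=\lambda^{-1}(C-T_\lambda LC).\tag{2.1}$$

With $D=C^{1/2}\mathcal LC^{1/2}$, we have $V_\lambda=C^{1/2}(D+\lambda)^{-1}C^{1/2}$ and $T_\lambda=V_\lambda L^*$. Hence $V_\lambda$ and $T_\lambda L$ depend on $L$ only through $\mathcal L$. Since $D(D+\lambda)^{-2}\le(D+\lambda)^{-1}$,

$$\|T_\lambda\|_2^2\le\operatorname{tr}V_\lambda .\tag{2.2}$$

If $C$ is trace-class, the prior $\mathcal N(0,C)$ has the posterior $\nu_y=\mathcal N(T_{\sigma^2}y,\sigma^2V_{\sigma^2})$ [17, 19]. For data generated by $\phi$,

$$\mathbb E\int\|x-\phi\|^2\,\nu_y(dx)=e(T_{\sigma^2};\phi,\sigma)+\sigma^2\operatorname{tr}V_{\sigma^2}.\tag{2.3}$$

For a nonempty bounded set $\Theta\subset\mathbb X$, we compare three errors:

$$R_*(\sigma;\Theta)=\inf_{\widehat\phi}\sup_{\phi\in\Theta}\mathbb E\|\widehat\phi-\phi\|^2,\qquad R_{\rm lin}(\sigma;\Theta)=\inf_H\sup_{\phi\in\Theta}e(H;\phi,\sigma),$$

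$$R_C(\sigma;\Theta)=\inf_{\lambda>0}\sup_{\phi\in\Theta}e(T_\lambda;\phi,\sigma).$$

The first infimum is over all estimators, so $R_*\le R_{\rm lin}\le R_C$.

**Definition 2.2 (Type 2).** A bounded set $\Theta$ has *type 2 with constant* $\kappa\ge1$ if it is the closed unit ball of a norm $\|\cdot\|_\Theta$ on a subspace of $\mathbb X$, and

$$\mathbb E\Big\|\sum_i g_i\phi_i\Big\|_\Theta^2\le\kappa^2\sum_i\|\phi_i\|_\Theta^2$$

for all finite families $(\phi_i)$ in that subspace. Here the $g_i$ are independent standard Gaussians.

The next lemma collects what we need about $R_{\rm lin}$. It is proved in Appendix A.

**Lemma 2.3 (The linear minimax error).** Let $\tau(\sigma)=R_{\rm lin}(\sigma;\Theta)^{1/2}$ and $\tau_0=\sup_{\phi\in\Theta}\|\phi\|$.

(a) The infimum defining $R_{\rm lin}$ is attained. The function $\tau$ is continuous and nondecreasing, $\tau(\sigma)/\sigma$ is nonincreasing, and $\tau(\sigma)\to\tau_0$ as $\sigma\to\infty$.

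(b) If $\Theta$ has type 2 with constant $\kappa$, then $R_{\rm lin}(\sigma;\Theta)\le1200\,\kappa^2R_*(\sigma;\Theta)$ for all $\sigma>0$.

We claim no novelty for this lemma. Part (b) follows the Gaussian prior argument of [13], and a better constant is known for ellipsoids [23].

### 2.2 Examples

- *Spectral norms.* These are the norms $C=g(\mathcal L)$. The adaptive fractional Sobolev norm $H_G^s$ of [18] is $C=\mathcal L^s$.
- *Hilbert scales.* A self-adjoint operator $0\le K\le I$ defines the ellipsoids
$$\Theta_r=\{K^ru:\|u\|\le1\},\qquad r>0.\tag{2.4}$$
They have type 2 with $\kappa=1$, and the worst-case bias of $H$ on $\Theta_r$ is $\|(I-HL)K^r\|$. For $K=(I-\Delta)^{-1/2}$ they are Sobolev balls, and the norms $C=g(K)$ include the Sobolev norms of all orders.
- *Non-Hilbert classes.* On a bounded domain, the unit ball of $W^{m,p}$ with $2\le p<\infty$ has type 2, because $L^p$ does [14].

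### 2.3 Nested least squares norms

Let $U_1\subset\dots\subset U_n$ be finite-dimensional subspaces of $\mathbb X$ on which $L$ is injective. Let $Q_k$ be the projection of $\mathbb Y$ onto $LU_k$, with $Q_0=0$. Let $X:LU_n\to U_n$ be the inverse of $L$. Then $\Pi_k=XQ_k$ is the least squares estimator on $U_k$, and $\Pi_0=0$.

**Definition 2.4 (Nested least squares norm).** For weights $s_1\ge\dots\ge s_n>s_{n+1}=0$, let

$$C=\sum_{k=1}^n(s_k-s_{k+1})\Pi_k\Pi_k^*,\qquad\text{that is,}\qquad \|\phi\|_C^2=\sum_{k=1}^n\frac{\|(Q_k-Q_{k-1})L\phi\|^2}{s_k},\quad\phi\in U_n .$$

If $U_k$ is spanned by the first $k$ eigenfunctions of $\mathcal L$, and $s_k$ is the $k$-th eigenvalue raised to the power $s+1$, this is the $H_G^s$ norm on $U_n$. We will use other subspaces. For $\lambda>0$, put

$$f_0=1,\qquad f_k=\frac{s_k}{s_k+\lambda}\quad(k\ge1),\qquad w_k=f_k-f_{k+1}\quad(k\ge0).\tag{2.5}$$

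The numbers $w_k$ are nonnegative and sum to one.

**Proposition 2.5 (The regularized estimator).** For the norm of Definition 2.4,

$$T_\lambda=\sum_{k=0}^nw_k\Pi_k,\qquad \operatorname{tr}V_\lambda=\sum_{k=1}^nw_k\|\Pi_k\|_2^2,\qquad \operatorname{tr}C\le\sum_{k=1}^ns_k\|\Pi_k\|_2^2 .$$

*Proof.* Let $\Sigma=\sum_k(s_k-s_{k+1})Q_k=\sum_ks_k(Q_k-Q_{k-1})$. Then $C=X\Sigma X^*$, $CL^*=X\Sigma$ and $LCL^*=\Sigma$. Also,

$$S:=\Sigma(\Sigma+\lambda)^{-1}=\sum_{k=1}^nf_k(Q_k-Q_{k-1})=\sum_{k=1}^nw_kQ_k,\qquad \Sigma-S\Sigma=\lambda S .$$

By (2.1), $T_\lambda=XS$ and $V_\lambda=XSX^*$. The bound on $\operatorname{tr}C$ follows from the definition. ∎

## 3 Small noise analysis for general operators

We first construct the optimal norm for one class. We then use the same construction to treat many classes with one norm.

### 3.1 One class: existence of an optimal norm

**Theorem 3.1 (Optimal regularization norm).** Let $L$ be compact and let $\Theta\subset\mathbb X$ be nonempty and bounded. There is a trace-class operator $C\ge0$, independent of $\sigma$, such that for every $\sigma>0$,

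$$\sup_{\phi\in\Theta}e(T_{\sigma^2};\phi,\sigma)\le41^2\,R_{\rm lin}(\sigma;\Theta),\tag{3.1}$$

and the posterior of the prior $\mathcal N(0,C)$ satisfies

$$\sup_{\phi\in\Theta}\mathbb E\int\|x-\phi\|^2\,\nu_y(dx)\le47^2\,R_{\rm lin}(\sigma;\Theta).\tag{3.2}$$

If $\Theta$ has type 2 with constant $\kappa$, both left-hand sides are at most $c\,\kappa^2R_*(\sigma;\Theta)$, where $c$ is an absolute constant. In particular, this holds with $\kappa=1$ for every ellipsoid.

The proof starts from optimal linear estimators at a sparse sequence of noise levels and merges them into one Tikhonov family.

- Step 1: Replace one linear estimator by a least squares estimator.
- Step 2: Do this for a sequence of estimators, with nested subspaces.
- Step 3: Form the nested least squares norm and choose its weights.

Step 1 rests on the following lemma. In its application, $E$ is the bias map of an estimator and $B$ measures its response to noise. We remove directions until $B$ is dominated by $E$ at every vector, and we pay for the removed directions in Hilbert–Schmidt norm. The argument is a stopping-time construction for subspaces, in the spirit of Cuculescu [7].

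**Lemma 3.2 (Rounding).** Let $E$ and $B$ be linear maps from a finite-dimensional Hilbert space $\mathbb V$ into Hilbert spaces. There are projections $P$ and $Q$ on $\mathbb V$ with $P+Q=I$ such that

$$\max\{\|EP\nu\|,\|BP\nu\|\}\le\sqrt2\,\|E\nu\|\quad\text{for all }\nu\in\mathbb V,\qquad\|EQ\|_2\le\sqrt2\,\|B\|_2 .$$

*Proof.* For $i\in\mathbb Z$, let $\mathbb V_i$ be the spectral subspace of $E^*E$ for the interval $(2^{-i-1},2^{-i}]$, and let $\pi_i$ be the projection onto it. Only finitely many $\mathbb V_i$ are nonzero, and $\mathbb V=\ker E\oplus\bigoplus_i\mathbb V_i$. Define

$$|\nu|^2=\sum_i2^{-i}\|\pi_i\nu\|^2,\qquad q(\nu)=|\nu|^2-\|B\nu\|^2 .$$

Then $\|E\nu\|^2\le|\nu|^2\le2\|E\nu\|^2$.

In increasing order of $i$, we construct orthogonal splittings $\mathbb V_i=F_i\oplus J_i$ such that the quadratic form $q$ is positive definite on $\bigoplus_{l\le i}F_l$. Suppose that $q$ is positive definite on $F_{<i}=\bigoplus_{l<i}F_l$, which is initially $\{0\}$. For $u\in\mathbb V_i$, let $\iota u$ be the unique element of $u+F_{<i}$ that is $q$-orthogonal to $F_{<i}$. The map $\iota$ is linear and injective.

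Diagonalize the form $u\mapsto q(\iota u)$ on $\mathbb V_i$. This gives an orthogonal splitting $\mathbb V_i=F_i\oplus J_i$, with the form positive definite on $F_i$ and nonpositive on $J_i$. We have $F_{<i}+F_i=F_{<i}+\iota F_i$, and the last two summands are $q$-orthogonal. So $q$ is positive definite on this space, which completes the induction.

Next we bound $\dim J_i$. The space $\iota J_i$ lies in $\mathbb V_{\le i}=\bigoplus_{l\le i}\mathbb V_l$, and $\|B\nu\|\ge|\nu|$ on it. Compute the Hilbert–Schmidt norm of $B$ on the Hilbert space $(\mathbb V_{\le i},|\cdot|)$, using an orthonormal basis that extends one of $\iota J_i$. This gives

$$\dim J_i\le\sum_{l\le i}2^l\|B\pi_l\|_2^2 .\tag{3.3}$$

Let $P$ be the projection onto $\bigoplus_iF_i$. It commutes with every $\pi_i$, so $|P\nu|\le|\nu|$. Since $q(P\nu)\ge0$,

$$\max\{\|EP\nu\|,\|BP\nu\|\}\le|P\nu|\le\sqrt2\,\|E\nu\| .$$

The range of $Q=I-P$ is $\ker E\oplus\bigoplus_iJ_i$. By (3.3),

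$$\|EQ\|_2^2\le\sum_i2^{-i}\dim J_i\le\sum_l\|B\pi_l\|_2^2\sum_{i\ge l}2^{l-i}\le2\|B\|_2^2 .\qquad∎$$

In Step 2 we apply the lemma repeatedly, from the noisiest estimator to the least noisy. At each stage $B$ contains all the estimators not yet treated. This ensures that the directions removed at that stage have little effect on them.

**Lemma 3.3 (Nesting).** Let $\mathbb V$ be a finite-dimensional Hilbert space, and let $X,H_1,\dots,H_n:\mathbb V\to\mathbb X$ be linear. Suppose that $\|H_k\|_2\le v_k$, where $0<v_1\le\dots\le v_n$. There are projections $Q_1\le\dots\le Q_n$ on $\mathbb V$ such that, for all $k$ and all $\mu\in\mathbb V$,

$$\|XQ_k\|_2\le16v_k,\qquad\|X(I-Q_k)\mu\|\le2\sum_{j=k}^n3^{j-k}\|(X-H_j)\mu\| .\tag{3.4}$$

*Proof.* Assume first that $v_{k+1}\ge2v_k$ for all $k<n$. In this case we prove (3.4) with $8$ in place of $16$. Put $H_0=0$, $E_k=X-H_k$, and

$$B_k\nu=4(H_1\nu,\dots,H_k\nu)\in\mathbb X^k,\qquad\text{so that}\qquad\|B_k\|_2^2\le\tfrac{64}3v_k^2 .$$

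Set $Q_{n+1}=I$. For $k=n,\dots,1$, apply Lemma 3.2 to the restrictions of $E_k$ and $B_k$ to the range of $Q_{k+1}$. This splits $Q_{k+1}=P_k+Q_k$ into two projections, and

$$\|XQ_k\|_2\le\|E_kQ_k\|_2+\|H_k\|_2\le\big(\sqrt{128/3}+1\big)v_k\le8v_k .$$

Fix $\mu$ and let $a_k=\|E_kQ_{k+1}\mu\|$. By Lemma 3.2, both $\|E_kP_k\mu\|$ and $\|B_kP_k\mu\|$ are at most $\sqrt2\,a_k$. For $0\le j<k$ we have $E_j=E_k+H_k-H_j$, and hence

$$\|E_jP_k\mu\|\le\|E_kP_k\mu\|+\tfrac{\sqrt2}4\|B_kP_k\mu\|\le\big(\sqrt2+\tfrac12\big)a_k\le2a_k .\tag{3.5}$$

Let $A_j=\sum_{k\ge j}a_k$, with $A_{n+1}=0$. Since $Q_{j+1}=I-\sum_{k>j}P_k$, inequality (3.5) gives $a_j\le\|E_j\mu\|+2A_{j+1}$. Therefore

$$A_j\le\|E_j\mu\|+3A_{j+1},\qquad\text{and so}\qquad A_k\le\sum_{j\ge k}3^{j-k}\|E_j\mu\| .$$

Finally, (3.5) with $j=0$ gives $\|X(I-Q_k)\mu\|\le\sum_{l\ge k}\|XP_l\mu\|\le2A_k$.

For general $v_k$, round each $v_k$ up to an integer power of two, $v_k'<2v_k$. For each value taken by $v'$, keep only the last index with that value. Call the kept indices $k_1<\dots<k_m=n$, and apply the first part to them. For any other $k$, set $Q_k=Q_{k_l}$, where $k_l$ is the first kept index after $k$. Then $v'_{k_l}=v'_k<2v_k$, and $i-l\le k_i-k$ for $i\ge l$. Both bounds in (3.4) follow. ∎

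Step 3 begins with a comparison between Tikhonov regularization and an arbitrary sequence of linear estimators. It holds at every $\phi$ and involves no class $\Theta$.

**Theorem 3.4 (Domination).** Let $L$ be compact, and let $H_1,H_2,\dots$ be a finite or infinite sequence of linear estimators. Let $0<v_1\le v_2\le\cdots$ and $s_1>s_2>\dots>0$ satisfy

$$\|H_k\|_2\le v_k,\qquad\sum_ks_kv_k^2<\infty .$$

Define $w_k=w_k(\lambda)$ by (2.5), with $s_{n+1}=0$ if the sequence has finite length $n$. Put

$$b_0(\phi)=\|\phi\|,\qquad b_k(\phi)=2\sum_{j\ge k}3^{j-k}\|\phi-H_jL\phi\|\quad(k\ge1).$$

There is an operator $C\ge0$ with $\operatorname{tr}C\le256\sum_ks_kv_k^2$ such that, for all $\lambda>0$ and all $\phi\in\mathbb X$,

$$\|\phi-T_\lambda L\phi\|\le\sum_{k\ge0}w_kb_k(\phi),\qquad\operatorname{tr}V_\lambda\le256\sum_{k\ge1}w_kv_k^2 .\tag{3.6}$$

*Proof.* Consider first a finite sequence and a finite-dimensional subspace $\mathbb X_0\subset\mathbb X$ on which $L$ is injective. Apply Lemma 3.3 with $\mathbb V=L\mathbb X_0$, with $X$ the inverse of $L|_{\mathbb X_0}$, and with the restrictions of the $H_k$ to $\mathbb V$. The subspaces $U_k=XQ_k\mathbb V$ are nested, and their least squares estimators satisfy

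$$\|\Pi_k\|_2\le16v_k,\qquad\|\phi-\Pi_kL\phi\|\le b_k(\phi)\quad(\phi\in\mathbb X_0).$$

Let $C$ be the norm of Definition 2.4. Proposition 2.5 gives the trace bound and gives (3.6) for $\phi\in\mathbb X_0$. This part uses only that $L$ is bounded.

The constants do not depend on $\mathbb X_0$ or on the length of the sequence. The general case follows by two weak limits, carried out in Appendix A. ∎

It remains to choose the estimators and the weights. We select the noise levels at which the optimal error drops by a fixed factor, a standard device for quasi-concave functions in interpolation theory [6].

*Proof of Theorem 3.1.* We use the notation of Lemma 2.3 and may assume $\tau_0>0$. Let $\tau_k=6^{-k}\tau_0$, and let $n\le\infty$ be the number of $k\ge1$ with $\tau_k>\tau(0+)$. If $n=0$, then $\tau(\sigma)\ge\tau_0/6$ for all $\sigma$, and $C=0$ works.

Otherwise, for each such $k$ choose $\sigma_k$ with $\tau(\sigma_k)=\tau_k$, and let $H_k$ attain $R_{\rm lin}(\sigma_k;\Theta)$. Set

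$$v_k=\tau_k/\sigma_k,\qquad s_k=\sigma_k^2 .$$

Then $\|H_k\|_2\le v_k$ and $\sum_ks_kv_k^2=\sum_k\tau_k^2<\infty$. By Lemma 2.3(a), $v_k$ is nondecreasing, so $\sigma_{k+1}\le\sigma_k/6$. Let $C$ be given by Theorem 3.4. The bias of $H_j$ on $\Theta$ is at most $\tau_j$, so

$$b_k(\phi)\le4\tau_k\qquad(k\ge0,\ \phi\in\Theta).$$

Fix $\sigma>0$, and write $\tau=\tau(\sigma)$ and $\lambda=\sigma^2$. Put $\sigma_0=\infty$, and put $\sigma_{n+1}=0$ if $n<\infty$. Choose $m\ge0$ with $\sigma_{m+1}\le\sigma<\sigma_m$. By Lemma 2.3(a) and the definition of $n$,

$$\tau_{m+1}\le\tau\le\tau_m,\qquad\sigma/\sigma_k\le\tau/\tau_k\quad(1\le k\le m).\tag{3.7}$$

*Bias.* For $k<m$, we have $w_k\le1-f_{k+1}\le\sigma^2/\sigma_{k+1}^2\le\tau^2/\tau_{k+1}^2$. Let $x=\tau/\tau_m\in[1/6,1]$. For $\phi\in\Theta$, (3.6) gives

$$\|\phi-T_\lambda L\phi\|\le4\tau_m+4\sum_{k<m}\frac{6\tau^2}{\tau_{k+1}}\le4\tau\Big(\frac1x+\frac{36}5x\Big)\le33\tau .$$

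*Variance.* For $1\le k\le m$, (3.7) gives $\sigma v_k\le\tau$. For $k>m$, we have $\sigma^2w_k\le\sigma^2f_k\le\sigma_k^2$. Hence

$$\sigma^2\operatorname{tr}V_\lambda\le256\Big(\tau^2+\sum_{k>m}\tau_k^2\Big)\le256\Big(1+\frac{36}{35}\Big)\tau^2\le520\tau^2 .$$

Now (3.1) follows from (2.2) and $33^2+520\le41^2$. Likewise, (3.2) follows from (2.3) and $33^2+1040\le47^2$. The last assertion follows from Lemma 2.3(b). ∎

**Remark 3.5.** This norm needs no oracle for $\lambda$, and it is stable under errors in $\lambda$. Apply (3.1) at the noise level $\sqrt\lambda$ and use Lemma 2.3(a). For all $\lambda,\sigma>0$, this gives

$$\sup_{\phi\in\Theta}e(T_\lambda;\phi,\sigma)\le41^2\max\{\lambda/\sigma^2,\ \sigma^2/\lambda\}\,R_{\rm lin}(\sigma;\Theta).$$

### 3.2 Many classes: universality and over-smoothing

A *linear method* is a family $(H_t)_{t\ge1}$ of linear estimators with $\|H_t\|_2\le v(t)$, where $v$ is positive and nondecreasing. It need not be a spectral filter, and $LH_t$ need not be symmetric. Galerkin, mollifier and truncated wavelet–vaguelette schemes are typical examples. We say that the method has order $r$ at $\phi$ if

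$$[\phi]_r=\max\Big\{\|\phi\|,\ \sup_{t\ge1}t^r\|\phi-H_tL\phi\|\Big\}<\infty .$$

The growth of $v$ is unrestricted, so both mildly and severely ill-posed problems are covered.

**Theorem 3.6 (Universality of Tikhonov regularization).** Let $L$ be compact, let $(H_t)$ be a linear method, and let $r_0>0$. There are a trace-class norm $C$ and hyper-parameters $\lambda(t)$ such that, for all $t\ge1$, all $r\ge r_0$ and all $\phi\in\mathbb X$,

$$\|T_{\lambda(t)}\|_2\le20\,v(t),\qquad\|\phi-T_{\lambda(t)}L\phi\|\le4(1+r^r)\,6^{r/r_0}\,[\phi]_r\,t^{-r}.$$

*Proof.* Let $t_k=6^{(k-1)/r_0}$ and $v_k=v(t_k)$. Starting from $s_1=1$, define

$$\delta_k=\min\{\exp(-t_k),\ 2^{-k-1}v_1^2/v_{k+1}^2\},\qquad\lambda_k=\delta_ks_k,\qquad s_{k+1}=\delta_k\lambda_k .$$

The sequences $s_k$ and $\lambda_k$ are strictly decreasing, and $s_kv_k^2\le2^{-k}v_1^2\lambda_{k-1}$ for $k\ge2$. So Theorem 3.4 applies to the estimators $H_{t_k}$. Since $r\ge r_0$, we have $b_k(\phi)\le4[\phi]_rt_k^{-r}$ for $k\ge1$. Also $b_0(\phi)\le[\phi]_r$.

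For $t_m\le t<t_{m+1}$, set $\lambda(t)=\lambda_m$. At this value of $\lambda$,

$$\sum_{k<m}w_k=1-f_m\le\delta_m,\qquad\sum_{k>m}w_kv_k^2\le\sum_{k>m}\frac{s_kv_k^2}{\lambda_m}\le\frac{v_1^2}2 .$$

By (2.2) and (3.6), $\|T_{\lambda_m}\|_2^2\le384v_m^2\le400\,v(t)^2$. The bias is at most $4[\phi]_r(\exp(-t_m)+t_m^{-r})$. We conclude with $\exp(-t_m)\le r^rt_m^{-r}$ and $t\le6^{1/r_0}t_m$. ∎

We can now extend the over-smoothing principle to arbitrary operators. The link condition is replaced by a bound on the minimax error of a single class.

**Corollary 3.7 (Over-smoothing without link conditions).** Let $L$ be compact, let $(\Theta_r)$ be a Hilbert scale as in (2.4), and let $r_0,a>0$. As $\sigma\to0$, the following hold.

(a) If $R_*(\sigma;\Theta_{r_0})=O(\sigma^{2r_0/(r_0+a)})$, then one norm $C$ satisfies $R_C(\sigma;\Theta_r)=O(\sigma^{2r/(r+a)})$ for every $r\ge r_0$.

(b) If $R_*(\sigma;\Theta_{r_0})=O(|\log\sigma|^{-2r_0/a})$, then one norm $C$ satisfies $R_C(\sigma;\Theta_r)=O(|\log\sigma|^{-2r/a})$ for every $r\ge r_0$.

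In particular, if the minimax rates on the scale have either form, one norm attains all of them for $r\ge r_0$.

*Proof.* By Lemma 2.3(b), the assumed bound also holds for $R_{\rm lin}$. Let $H_t$ attain $R_{\rm lin}(\sigma;\Theta_{r_0})$ at $\sigma=c\,t^{-r_0-a}$ in case (a), and at $\sigma=\exp(-t^a/c)$ in case (b). If the constant $c>0$ is small enough, then for all $t\ge1$,

$$\|(I-H_tL)K^{r_0}\|\le\tfrac12t^{-r_0},\qquad\|H_t\|_2\le v(t),$$

where $v(t)=t^a/c$ in case (a) and $v(t)=\exp(t^a/c)$ in case (b).

We modify $H_t$ so that it does not saturate. Let $P$ be the spectral projection of $K$ for $[1/t,1]$. Then $\|(I-H_tL)P\|\le1/2$, so $PH_tLP$ has an inverse $J$ on the range of $P$, with $\|J\|\le2$. Put $\widetilde H_t=JPH_t$. We have $\|\widetilde H_t\|_2\le2v(t)$ and $\widetilde H_tLP=P$. Therefore

$$\phi-\widetilde H_tL\phi=(I-P)\phi+JP(I-H_tL)(I-P)\phi .$$

For $\phi\in\Theta_r$ with $r\ge r_0$, this has norm at most $t^{-r}+2\cdot\frac12t^{-r_0}t^{-(r-r_0)}=2t^{-r}$. So $[\phi]_r\le2$ for the method $(\widetilde H_t)$.

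Theorem 3.6 gives one norm with $R_C(\sigma;\Theta_r)\le c_r(t^{-2r}+\sigma^2v(t)^2)$ for all $t\ge1$ and $r\ge r_0$. Take $t=\sigma^{-1/(r+a)}$ in case (a), and $t^a=\frac c2|\log\sigma|$ in case (b). ∎

**Remark 3.8.** The trade-off observed in [18] reappears here. If $v(t)=t^a$ and $p>2a$, we may take $s_k=t_k^{-p}$ and $\lambda(t)=t^{-p}$ in the proof of Theorem 3.6. Then $w_0\le t^{-p}$, and $w_k\le\min\{(t_{k+1}/t)^p,(t/t_k)^p\}$ for $k\ge1$. Summing geometric series in (3.6) gives the conclusion of the theorem, with other constants, for $r_0\le r<p$. A faster decaying hyper-parameter thus buys a wider range of smoothness.

## 4 Examples

In both examples, $\mathbb X=\mathbb Y$ is an orthogonal sum of finite-dimensional blocks, and $L$ and $K$ are block diagonal. The operator $L$ is injective and Hilbert–Schmidt, so $\mathcal L$ is trace-class, as in [18]. The operator $K$ is compact and injective, and $\Theta_r$ is given by (2.4).

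### 4.1 Sobolev norms and spectral norms can both fail

**Proposition 4.1.** There are such $L$ and $K$, and a sequence $\sigma_n\to0$, with

$$R_{\rm lin}(\sigma_n;\Theta_1)\le5\sigma_n^{2/3}\qquad\text{and}\qquad R_C(\sigma_n;\Theta_1)\ge\tfrac1{16}\sigma_n^{1/3}$$

for every norm of the form $C=g(\mathcal L)$ or $C=g(K)$, where $g\ge0$ is bounded.

*Proof.* Let $M_n=2^{2^n}$ for $n\ge1$. Block $n$ is $\mathbb R^2\oplus\mathbb R^d$, where $M=M_n$ and $d=M^6$. On it, set $K=M^{-1}K^0$ and $L=M^{-4}L^0$, with

$$K^0(\phi_1,\phi_2,\psi)=(\phi_1,\ \phi_2/M,\ \psi/M),\qquad L^0(\phi_1,\phi_2,\psi)=(\phi_1+M\phi_2,\ \phi_1,\ \gamma\psi).$$

Here $\gamma\in[1/2,1]$ is the smaller singular value of the $2\times2$ part of $L^0$. Let $\sigma_n=M^{-6}$.

*Upper bound.* Invert $L$ on the earlier blocks, use $(M^4y_2,0,0)$ on block $n$, and use zero on the later blocks. The squared bias on $\Theta_1$ is at most $M^{-4}$. The variance is at most

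$$M^{-4}+\sigma_n^2\sum_{j<n}5M_j^{14}\le M^{-4}+10M^{-5}.$$

The total is at most $5M^{-4}=5\sigma_n^{2/3}$.

*Lower bound.* The operator $T_\lambda$ is block diagonal. On block $n$ it equals $M^4T^0$, where $T^0$ is the Tikhonov operator of $L^0$ with hyper-parameter $1$ and norm $C^0=M^{-8}\lambda^{-1}C$. The worst-case error is therefore at least $M^{-2}=\sigma_n^{1/3}$ times

$$\|(I-T^0L^0)K^0\|^2+M^{-2}\|T^0\|_2^2 .\tag{4.1}$$

We show that (4.1) is at least $1/16$.

Suppose $C=g(\mathcal L)$. Then $T^0L^0$ is symmetric and acts as a scalar $f\in[0,1]$ on the singular subspace of $\gamma$. If $f\ge1/2$, the second term of (4.1) is at least $M^4/4$. If $f<1/2$, let $u\in\mathbb R^2$ be a unit right singular vector for $\gamma$. From $|u_1+Mu_2|\le1$ we get $|u_2|\le2/M\le1/2$, so $|u_1|\ge1/2$. The bias at $(1,0,0)$ is then at least $(1-f)|u_1|\ge1/4$.

Suppose $C=g(K)$, so that $C^0=\operatorname{diag}(c,c',c'I_d)$. If $c'M^2\ge1$, then $T^0$ multiplies the last $d$ coordinates by $c'\gamma/(c'\gamma^2+1)\ge1/(4M^2)$. The second term of (4.1) is then at least $1/16$.

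If $c'M^2<1$, write the first coordinate of $T^0y$ as $h_1y_1+h_2y_2$. Formula (2.1) gives $h_2=(1+c'M^2)h_1$, so $|h_2|\le2|h_1|$. The biases at $(1,0,0)$ and at $(0,1/M,0)$ are at least $|1-h_1-h_2|$ and $|h_1|$. Since $1\le|1-h_1-h_2|+3|h_1|$, one of them is at least $1/4$. ∎

### 4.2 No norm need be optimal for two smoothness levels

The next example shows that the optimality statement in Corollary 3.7 needs some condition on the minimax rates.

**Proposition 4.2.** There are such $L$ and $K$ with the following property. For every regularization norm $C$, there is $r\in\{1,2\}$ such that

$$R_C(\sigma;\Theta_r)\ge\sigma^{-1/11}R_{\rm lin}(\sigma;\Theta_r)$$

along a sequence $\sigma\to0$.

*Proof.* Let $M_1=2$ and $M_{n+1}=\exp(M_n)$. Block $n$ is $\mathbb R^3$. With $M=M_n$, set

$$K=\operatorname{diag}(M^{-1},M^{-3},M^{-5}),\qquad L\phi=M^{-5}\big(\phi_1+M\phi_2,\ \phi_1+M^4\phi_3,\ M^{-2}\phi_1\big).$$

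Let $x_i$ and $z_i$ be the coordinate vectors of this block in $\mathbb X$ and in $\mathbb Y$. On the earlier blocks, $L^{-1}$ and $K^{-1}$ have Hilbert–Schmidt norms bounded by a fixed power of $\log M$. On the later blocks, $L$ and $K$ have norms $O(\exp(-M))$. All implied constants in this proof are absolute.

Put $\sigma^{(1)}=M^{-7}$ and $\sigma^{(2)}=M^{-11}$. For $r=1,2$, invert $L$ on the earlier blocks, use $M^5y_r\,x_1$ on block $n$, and use zero afterwards. This gives

$$R_{\rm lin}(\sigma^{(1)};\Theta_1)=O(M^{-4}),\qquad R_{\rm lin}(\sigma^{(2)};\Theta_2)=O(M^{-12}).$$

Since $M\ge(\sigma^{(r)})^{-1/11}$, it suffices to show that for large $n$ the inequality $R_C(\sigma^{(r)};\Theta_r)<MR_{\rm lin}(\sigma^{(r)};\Theta_r)$ cannot hold for both $r$.

Suppose that it does, and let $\epsilon=M^{-1/2}$. Then there are $\lambda_1,\lambda_2$ such that $T_{\lambda_1}$ has root error $O(\epsilon M^{-1})$ on $\Theta_1$ at $\sigma^{(1)}$, and $T_{\lambda_2}$ has root error $O(\epsilon M^{-5})$ on $\Theta_2$ at $\sigma^{(2)}$. The variance terms give $\|T_{\lambda_r}\|=O(\epsilon M^6)$. Define

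$$h^{(r)}=M^{-5}T_{\lambda_r}^*x_1,\qquad\text{so that}\qquad\|h^{(r)}\|=O(\epsilon M).$$

The $x_1$-coordinate of the bias at $\phi$ is $\langle\phi,x_1\rangle-M^5\langle L\phi,h^{(r)}\rangle$. We test it on elements of $\Theta_r$, writing $h_i^{(r)}=\langle h^{(r)},z_i\rangle$.

- The choice $\phi=K^rx_1$ gives $h_1^{(r)}+h_2^{(r)}=1+O(\epsilon)$.
- The choices $\phi=Kx_3$ and $\phi=K^2x_2$ give $h_2^{(1)}=O(\epsilon)$ and $h_1^{(2)}=O(\epsilon)$.
- Elements of the earlier blocks show that the component of $h^{(r)}$ in those blocks is $O(\epsilon)$.

Let $\pi$ be the projection onto the span of $z_3$ and the later blocks. We have shown that

$$h^{(r)}=z_r+\pi h^{(r)}+O(\epsilon).\tag{4.2}$$

Choose $\{i,j\}=\{1,2\}$ with $\theta=\lambda_j/\lambda_i\le1$. By (2.1), $T_{\lambda_i}=T_{\lambda_j}G$, where $G=\theta I+(1-\theta)LT_{\lambda_i}$ is self-adjoint and $0\le G\le I$. Hence $h^{(i)}=Gh^{(j)}$. Since $\|\pi L\|=O(M^{-7})$, we have $\|\pi Gz_i\|=O(\epsilon/M)$. Using (4.2) twice,

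$$1+O(\epsilon)=\langle h^{(i)},z_i\rangle=\langle h^{(j)},Gz_i\rangle=\langle z_j,Gz_i\rangle+O(\epsilon).$$

But $\langle z_j,Gz_i\rangle=\langle z_j,(G-\frac12I)z_i\rangle\le\frac12$. This is a contradiction for large $n$. ∎

## 5 Limitations

The optimal norm depends on $\Theta$, and the rule $\lambda=\sigma^2$ uses the noise level. We do not study the selection of $\Theta$ or of $\lambda$ from data. For a discretized problem and a finite range of noise levels, the norm is obtained from convex minimizations and eigen-decompositions. In infinite dimension it is a weak limit, and we have no closed formula for it. We have not tested the construction numerically or optimized its constants.

The bias bound in Theorem 3.4 involves the later estimators of the sequence. Some coupling of this kind is unavoidable, since by Proposition 4.2 one norm cannot always match two given linear estimators. We do not know whether the factor $3^{j-k}$ can be removed. Removing it would give Theorem 3.6 for all $r>0$ at once.

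For classes that are not of type 2, nonlinear estimators may converge faster than all linear ones. Theorem 3.1 then gives the best Hilbert norm, up to a constant, but not the best estimator. Non-Hilbert losses, non-compact operators and nonlinear forward maps are not covered.

## 6 Conclusion

For every compact operator and every bounded class of solutions, the small noise comparison of Hilbert norms has a best element, up to an absolute constant. This norm matches every linear estimator in worst-case error at every noise level, and on Sobolev balls it matches every estimator. With faster decaying weights, the same construction is optimal across a Hilbert scale, above any fixed order, whenever the minimax rates have the usual form. For general operators, no single norm need be optimal across the scale.

## Appendix A. Technical proofs

*Proof of Lemma 2.3.* **Part (a).** The choice $H=0$ gives $\tau(\sigma)\le\tau_0$. So the infimum may be restricted to the weakly compact ball $\mathcal B=\{\|H\|_2\le\tau_0/\sigma\}$. Each function $H\mapsto e(H;\phi,\sigma)$ is convex and continuous. Their supremum is therefore weakly lower semicontinuous and attains its minimum on $\mathcal B$.

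For fixed $H$ and $\phi$, the error $e$ is nondecreasing in $\sigma$ and $e/\sigma^2$ is nonincreasing. This gives the two monotonicity statements, which together imply continuity. For $H\in\mathcal B$, we have $\|\phi-HL\phi\|\ge(1-\|L\|\tau_0/\sigma)\|\phi\|$. Hence $\tau(\sigma)\to\tau_0$.

**Part (b).** For a finitely supported probability measure $p=\sum_ip_i\delta_{\phi_i}$ on $\Theta$, let

$$r(p)=\inf_H\sum_ip_i\,e(H;\phi_i,\sigma).$$

This infimum may also be restricted to $\mathcal B$. The objective is affine in $p$, and it is convex and weakly lower semicontinuous in $H$ on the weakly compact convex set $\mathcal B$. By Fan's minimax theorem [10], $R_{\rm lin}=\sup_pr(p)$.

Fix $p$. Let $\Phi=\alpha\sum_i\sqrt{p_i}\,g_i\phi_i$ with $\alpha=1/(5\kappa)$. By type 2 and Markov's inequality, $\mathbb P(\Phi\notin\Theta)\le1/25$. Given $y=L\Phi+\sigma\dot W$, the vector $\Phi$ is a finite-dimensional Gaussian. Its mean is linear in $y$, and its covariance $\Gamma$ is deterministic. Thus

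$$\gamma:=\operatorname{tr}\Gamma=\inf_H\Big\{\alpha^2\sum_ip_i\|\phi_i-HL\phi_i\|^2+\sigma^2\|H\|_2^2\Big\}\ge\alpha^2r(p).$$

Let $\xi\sim\mathcal N(0,\Gamma)$, so that $\mathbb E\|\xi\|^4\le3\gamma^2$. By Anderson's inequality [4], a centered ball has at least as much mass under the law of $\xi$ as any of its translates. Together with the Paley–Zygmund inequality, this gives, for every estimator $\widehat\phi$,

$$\mathbb P\big(\|\widehat\phi-\Phi\|^2\ge\gamma/2\big)\ge\mathbb P\big(\|\xi\|^2\ge\gamma/2\big)\ge\tfrac1{12}.$$

Consequently,

$$\sup_{\phi\in\Theta}\mathbb E\|\widehat\phi-\phi\|^2\ge\mathbb E\big[\mathbf 1_{\Phi\in\Theta}\|\widehat\phi-\Phi\|^2\big]\ge\frac\gamma2\Big(\frac1{12}-\frac1{25}\Big)\ge\frac{r(p)}{1200\kappa^2}.$$

Taking the supremum over $p$ completes the proof. ∎

The next lemma is the only place where the compactness of $L$ is used.

**Lemma A.1 (Weak limits of norms).** Let $L_N\to L$ in operator norm, where $L$ is compact. Let $C_N\ge0$ satisfy $\operatorname{tr}C_N\le c$, and let $T_\lambda^N$ and $V_\lambda^N$ be the operators (2.1) for the pair $(L_N,C_N)$. There is $C\ge0$ with $\operatorname{tr}C\le c$ such that, along one subsequence, for all $\lambda>0$ and $\phi\in\mathbb X$,

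$$\|\phi-T_\lambda L\phi\|\le\liminf\|\phi-T_\lambda^NL_N\phi\|,\qquad\operatorname{tr}V_\lambda\le\liminf\operatorname{tr}V_\lambda^N .$$

*Proof.* Since $\|C_N\|\le c$ and $\mathbb X$ is separable, a subsequence converges in the weak operator topology to some $C\ge0$. Fatou's lemma gives $\operatorname{tr}C\le c$.

Because $L$ is compact, $L_NC_N\to LC$ strongly. Because $L^*$ is compact, $L_NC_NL_N^*\to LCL^*$ in operator norm. Hence

$$(T_\lambda^N)^*=(L_NC_NL_N^*+\lambda)^{-1}L_NC_N\to T_\lambda^*\quad\text{strongly}.$$

For $x\in\mathbb X$, we have

$$\langle T_\lambda^NL_N\phi,x\rangle=\langle L_N\phi,(T_\lambda^N)^*x\rangle,\qquad\lambda\langle V_\lambda^Nx,x\rangle=\langle C_Nx,x\rangle-\langle L_NC_Nx,(T_\lambda^N)^*x\rangle .$$

So $T_\lambda^NL_N\phi\to T_\lambda L\phi$ weakly, and $\langle V_\lambda^Nx,x\rangle\to\langle V_\lambda x,x\rangle$. The claims follow from the weak lower semicontinuity of the norm and from Fatou's lemma. ∎

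*End of the proof of Theorem 3.4.* **Finite sequences.** Let $\mathbb X_N$ be increasing finite-dimensional subspaces whose union is dense in $\mathbb X$. Define the injective operators

$$L_N:\mathbb X\to\mathbb Y\oplus\mathbb X,\qquad L_N\phi=(L\phi,\phi/N).$$

Extend each $H_k$ by zero on the second summand. This does not change $\|H_k\|_2$, and $H_kL_N=H_kL$. The case already proved gives operators $C_N$ that satisfy the trace bound and satisfy (3.6) for $L_N$ and all $\phi\in\mathbb X_N$.

The operators $L_N$ converge in norm to the compact operator $(L,0)$, whose normal operator is $\mathcal L$. Recall that $T_\lambda L$ and $V_\lambda$ depend on $L$ only through $\mathcal L$. Lemma A.1 therefore gives an operator $C$ that satisfies the trace bound and satisfies (3.6) for $L$ and all $\phi\in\bigcup_N\mathbb X_N$. Both sides of the bias bound are continuous in $\phi$, so it holds on $\mathbb X$.

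**Infinite sequences.** Let $C_n$ be the operator just obtained for $H_1,\dots,H_n$. Its weights are $w_0,\dots,w_{n-1},f_n$. Therefore

$$\|\phi-T_\lambda^nL\phi\|\le\sum_{k<n}w_kb_k(\phi)+2\|\phi-H_nL\phi\|,\qquad\operatorname{tr}V_\lambda^n\le256\Big(\sum_{1\le k<n}w_kv_k^2+\frac{s_nv_n^2}\lambda\Big).$$

We have $s_nv_n^2\to0$. If $b_1(\phi)=\infty$, the bias bound in (3.6) is trivial, because $w_1>0$. Otherwise $\|\phi-H_nL\phi\|\to0$. Lemma A.1, applied to $(C_n)$ with $L$ fixed, completes the proof. ∎
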